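# An Envelope Condition That Is Necessary and Sufficient for Partial Least Squares to Forecast Consistently at All Noise Levels in Gaussian Many-Predictor Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when partial least squares (PLS) forecasts consistently in a Gaussian regression with bounded signal variance, any number of predictors, and any predictor covariance matrix. Serial dependence and heterogeneity are allowed, provided that the covariance of the stacked, standardized data is bounded above and away from zero. Loss is the excess squared forecast error at a fresh draw. PLS with the best number of components is consistent at every noise level if and only if the signal lies asymptotically in the span of $o(T)$ leading eigenvectors whose eigenvalues dominate the remaining trace divided by the sample size $T$. The same condition is necessary and sufficient for principal components regression and for ridge regression. Two further results hold for independent observations. First, at a single noise level PLS can succeed when the condition fails, but only if the signal violating it has variance no greater than the noise variance. This bound is sharp. Second, at a fixed noise level the risk of optimally tuned PLS is at most a constant times the square root of the risk of optimally tuned ridge regression. The square root cannot be improved.

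*Keywords:* Approximate envelope, conjugate gradients, forecasting, partial least squares, principal components, ridge regression, weak factors.

*JEL classification:* C32, C38, C53, C55.

# 1 Introduction

Forecasters with many predictors commonly use principal components regression (PCR), ridge regression, or partial least squares (PLS). The usual argument for PLS is that it is supervised: it consults the target when constructing its indexes. Chao and Swanson (2026) give this argument a population framework, the approximate envelope model. They derive convergence rates for thresholded versions of PLS and compare them with the rates that De Mol, Giannone, and Reichlin (2008) obtain for ridge regression. Their analysis raises two questions that upper bounds cannot answer. How much envelope structure does PLS need? And does supervision let PLS forecast in models where its unsupervised competitors cannot?

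Existing answers concern particular designs. Chun and Keleş (2010) show that, in a model with bounded spikes, the PLS coefficient estimator is inconsistent unless the number of predictors is small relative to the sample size. Cook and Forzani (2019) give conditions under which PLS predictions are consistent with far more predictors than observations. Carrasco and Rossi (2016) and Ahn and Bae (2022) treat factor models, and Giglio, Xiu, and Zhang (2023) show that PLS can be biased when a factor is weak. A related literature studies PLS as a conjugate gradient method; see Blanchard and Krämer (2016), Hucker and Reiß (2024), and Lu, Goodhill, and Hu (2026). The closest comparison with ridge regression is that of Hucker, Reiß, and Stark (2025), which uses interpolated iterates and constants that depend on the spectrum of the design. We know of no necessary and sufficient condition that covers arbitrary covariance matrices.

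This paper supplies one for Gaussian data with bounded dependence. To each eigenvalue $\lambda_i$ of the predictor covariance matrix we attach its *crowding*, $T^{-1}\sum_l\lambda_l/(\lambda_l+\lambda_i)$. Theorem 1 shows that PLS is consistent at every noise level exactly when the signal on eigenvalues with non-negligible crowding vanishes. This is equivalent to the existence of an approximate envelope whose dimension may grow. It is also exactly the condition for PCR and for ridge regression. No factor structure or eigenvalue gap is assumed, and necessity holds even if an oracle picks the number of PLS components after seeing the data.

For independent observations we obtain two finer results. Theorem 4 shows that the words "at every noise level" cannot be dropped, because two biases of PLS can cancel. It also finds the sharp upper bound on the signal variance that can be rescued in this way, which is the noise variance. Theorem 5 compares rates. PCR is within a constant factor of ridge regression in fixed designs (Dhillon, Foster, Kakade, and Ungar, 2013), as is gradient descent in random designs (Wu et al., 2025). We show that PLS has no such guarantee. Its risk is at most of the order of the square root of the ridge risk, and a one-factor model attains this bound.

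Section 2 defines the estimators, and Section 3 gives the assumptions. Section 4 states the characterization. Section 5 treats a single noise level, and Section 6 compares rates. Section 7 concludes, and all proofs are in the Appendix. We write $|v|$ for the Euclidean norm, $\|v\|_M^2=v'Mv$, and $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms. The symbol $\preceq$ is the positive semi-definite order, $M^+$ is the Moore–Penrose inverse, and $M+\mu$ means $M+\mu I$. We set $a\wedge b=\min(a,b)$. Positive constants $c$ and $C$ may change from line to line, and w.p.a.1 abbreviates "with probability approaching one."

# 2 Some Background on PLS and Its Competitors

Consider the forecast equation

$$y_{t+h}=X_t'\beta+\sigma e_{t+h},\qquad t=1,\dots,T,\tag{1}$$

where $X_t\in\mathbb R^N$, all variables have mean zero, and $\sigma>0$ is the noise level. Stack the observations as $y=X\beta+\sigma e$, and put $A=X'X/T$ and $s=X'y/T$.

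1. **PLS.** The estimator $w_k$ minimizes $|y-Xw|$ over the span of $s,As,\dots,A^{k-1}s$, with $w_0=0$ (Helland, 1990). For $k\ge T$ it equals the minimum-norm least squares estimator $A^+s$.
2. **PCR.** The estimator $w_k^{\rm pc}$ is the projection of $A^+s$ on the eigenspaces of the $k$ largest distinct eigenvalues of $A$.
3. **Ridge regression.** For $\alpha>0$, the estimator is $w_\alpha^{\rm r}=(A+\alpha)^{-1}s$. We set $w_0^{\rm r}=A^+s$.

In the predictor envelope model of Cook, Helland, and Su (2013), $\beta$ lies in a low-dimensional reducing subspace of the predictor covariance matrix, and population PLS recovers $\beta$ in correspondingly few steps. Chao and Swanson (2026) allow a bounded perturbation of that matrix. We impose neither structure.

# 3 The Forecasting Model and the Crowding Index

Let $\Sigma=T^{-1}\sum_tE[X_tX_t']$ be nonsingular, and put $Z_t=\Sigma^{-1/2}X_t$. The quantities $N$, $\Sigma$, and $\beta$ may depend on $T$ in any way.

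**Assumption 3-1:** (a) The signal variance $S=\beta'\Sigma\beta$ is at most one, and $\sum_tE[X_te_{t+h}]=0$. (b) The vector obtained by stacking $(Z_t,e_{t+h})$ for $t=1,\dots,T$ is Gaussian, with covariance $\Omega\preceq\bar CI$ for a fixed $\bar C\ge1$. (c) $\Omega\succeq I/\bar C$.

**Assumption 3-2:** Assumption 3-1 holds with $\Omega=I$, so the observations are independent and identically distributed.

**Remark 3.1:** For a stationary Gaussian process, parts (b) and (c) hold if the spectral density of $(Z_t,e_{t+h})$ is bounded above and away from zero. Stationarity is not required. Part (c) is used only for necessity. It excludes, for example, a target that reappears exactly among later predictors.

The loss of a coefficient vector is $R(w)=\|w-\beta\|_\Sigma^2$. This is the excess mean square forecast error at a fresh draw with the time-averaged second moments. Define

$$\mathcal R_{\rm pls}=E\min_kR(w_k),\qquad \mathcal R_{\rm pcr}=E\min_kR(w_k^{\rm pc}),\qquad \mathcal R_{\rm ridge}=\inf_{\alpha>0}E\,[R(w^{\rm r}_\alpha)\wedge1].$$

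All three are at most one. A method is *consistent at $\sigma$* if its risk tends to zero as $T\to\infty$ with $\sigma$ fixed. When $\sigma$ is varied, $\beta$ and the law of $(X,e)$ stay the same.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Sigma$, with the conventions $\lambda_0=\infty$ and $\lambda_i=0$ for $i>N$. Let $b_i$ be the coordinates of $\Sigma^{1/2}\beta$ in the corresponding eigenbasis, so that $\sum_ib_i^2=S$. Define

$$D(\mu)=\frac1T\sum_i\frac{\lambda_i}{\lambda_i+\mu},\qquad B(\mu)=\sum_ib_i^2\Big(1\wedge\frac{\mu^2}{\lambda_i^2}\Big).$$

We call $D(\lambda_i)$ the crowding of the $i$th eigenvalue. The *crowding index* of the regression is

$$\mathcal C_T=\sum_ib_i^2\,\big(1\wedge D(\lambda_i)\big).$$

The *crowded signal* is

$$U=\lim_{\varepsilon\downarrow0}\limsup_{T\to\infty}U_T(\varepsilon),\qquad\text{where } U_T(\varepsilon)=\sum_{i:\,D(\lambda_i)\ge\varepsilon}b_i^2 .$$

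For $\varepsilon\le1$ we have $\varepsilon U_T(\varepsilon)\le\mathcal C_T\le\varepsilon+U_T(\varepsilon)$. Hence $\mathcal C_T\to0$ if and only if $U=0$.

# 4 Connections between Approximate Envelopes and the Consistency of PLS

**Theorem 1:** Under Assumption 3-1, the following statements are equivalent.

(i) PLS is consistent at every $\sigma>0$.

(ii) PCR is consistent at every $\sigma>0$.

(iii) Ridge regression is consistent at every $\sigma>0$.

(iv) $\mathcal C_T\to0$.

(v) There are integers $j=j_T\in\{0,\dots,N\}$ such that

$$\frac jT\to0,\qquad\sum_{i>j}b_i^2\to0,\qquad\frac1{T\lambda_j}\sum_{i>j}\lambda_i\to0.\tag{2}$$

Condition (2) describes an approximate envelope. The first $j$ eigenvectors span a reducing subspace of $\Sigma$ that contains $\beta$, apart from a component with negligible predictive variance. This subspace must have small dimension relative to $T$, and its weakest eigenvalue must dominate the remaining trace divided by $T$.

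Theorem 1 follows from the next two results.

**Theorem 2:** Suppose that parts (a) and (b) of Assumption 3-1 hold. There is a constant $C$, depending only on $\bar C$, such that for all $N$ and $T$,

$$\max\{\mathcal R_{\rm pls},\mathcal R_{\rm pcr},\mathcal R_{\rm ridge}\}\le C(1+\sigma^2)\inf_{\mu>0}\{B(\mu)+D(\mu)\}\le2C(1+\sigma^2)\sqrt{\mathcal C_T}.$$

For the converse, define a *shrinkage family* to be a list of $n_T$ estimators, with $\ln n_T=o(T)$, each of which satisfies

$$w(XO',y)=O\,w(X,y)\ \text{ for all orthogonal }O,\qquad |w(X,y)|\le|A^+s|.\tag{3}$$

The PLS estimators $w_0,\dots,w_T$ form a shrinkage family, by Lemma A-1(a). So do the PCR estimators, and so does ridge regression with a nonrandom penalty. A family is consistent at $\sigma$ if the smallest loss among its members tends to zero in probability.

**Theorem 3:** Suppose that Assumption 3-1 holds and that some shrinkage family is consistent at $\sigma$. Then, for every $\varepsilon\in(0,1)$,

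$$\limsup_{T\to\infty}U_T(\varepsilon)\le256\,\bar C^3\sigma^2/\varepsilon^2 .$$

**Remark 4.1:** (a) Suppose that $S$ is bounded away from zero. If the eigenvalues lie between two positive constants, then $D(\lambda_i)$ has order $N/T$. The criterion becomes $N/T\to0$, in agreement with Chun and Keleş (2010). If the signal lies on diverging eigenvalues, $N$ may greatly exceed $T$, as in Cook and Forzani (2019).

(b) PLS is often expected to ignore strong factors that are irrelevant for the target. Suppose that $\beta$ is an eigenvector, so that the envelope has dimension one, and that $S$ is bounded away from zero. If the number of stronger factors is proportional to $T$, Lemma A-3 shows that PLS is inconsistent at each noise level. If that number is $o(T)$, these factors contribute nothing to the criterion for any of the three methods.

(c) The best number of components can be replaced by a validated choice. Suppose that an independent sample with the same law is available. The validation error of a fixed $w$, minus that of $\beta$, equals $R(w)\{1+O(\delta)\}+O(\sigma\delta\sqrt{R(w)})$, where $\delta=\sqrt{\ln T/T}$. By Gaussian concentration, this holds simultaneously for the $T+1$ candidates w.p.a.1. The selected estimator then has loss at most $C\min_kR(w_k)+C\sigma^2\ln T/T$. Under Assumption 3-2, splitting the sample in half provides such a validation sample and leaves condition (2) unchanged.

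# 5 Consistency at a Single Noise Level

**Theorem 4:** Suppose that Assumption 3-2 holds, and fix $\sigma>0$.

(a) If PLS is consistent at $\sigma$, then $U\le\sigma^2$.

(b) For every $u\in(0,1]$ with $u<\sigma^2$, there is a sequence of one-factor models with $S=U=u$ in which $R(w_1)\to0$ in probability.

(c) Ridge regression is consistent at $\sigma$ if and only if $U=0$.

**Remark 5.1:** Many small eigenvalues act like a ridge penalty and shrink the coefficient on the factor. Noise in the target makes the first PLS step overshoot. In part (b) the two effects cancel. Part (a) shows that no spectrum and no number of components can rescue a crowded signal with variance above $\sigma^2$.

We now specialize to the approximate envelope model. After rescaling the target, the structural conditions below follow from Assumptions 4-1, 4-2, and 4-4(a) of Chao and Swanson (2026).

**Corollary 1:** Let $\Sigma=\Sigma_W+\Sigma_u$, where both terms are positive semi-definite, $\|\Sigma_u\|=O(1)$, $\operatorname{tr}\Sigma_W=O(\lambda)$, and $\lambda\to\infty$. Suppose that $\beta$ lies in the span of the eigenvectors of $\Sigma_W$ with eigenvalues at least $\lambda$, and that $\liminf S>0$.

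(a) Under Assumption 3-1, PLS is consistent at every $\sigma$ if and only if $\operatorname{tr}\Sigma/(T\lambda)\to0$.

(b) Under Assumption 3-2, if $\liminf S>\sigma^2$, the same condition is necessary and sufficient for consistency at the single level $\sigma$.

**Remark 5.2:** (a) For standardized predictors the condition is $N/(T\lambda)\to0$, which Bai and Ng (2023) impose for principal components. The requirement in part (b) says that the population $R^2$ stays above one half. By Theorem 4(b), no smaller threshold would do.

(b) The thresholded estimators of Chao and Swanson (2026) do not satisfy (3), so Theorem 3 does not limit them. However, in their notation, Assumption 6-2 implies $\lambda_1\le\mathbb M^{1-q}c_0(N)$, by the row-sum bound on the spectral norm. The first term in the rate of their Theorem 6 is therefore at least of order $\sqrt{N\ln N/(T\lambda_1)}$. Whenever that rate tends to zero, ordinary PLS is already consistent under our assumptions and loss. Their theorem does cover non-Gaussian data and a change of covariance at the forecast date, which ours do not.

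# 6 Rates of Convergence of PLS and Ridge Regression

Chao and Swanson (2026, Remark 6.6) compare an upper bound for regularized PLS with an upper bound for ridge regression. For ordinary PLS, we can compare the risks themselves.

**Theorem 5:** Suppose that Assumption 3-2 holds.

(a) There are an absolute constant $T_0$ and a constant $C_\sigma$, depending only on $\sigma$, such that for all $T\ge T_0$ and all $N$, $\Sigma$, and $\beta$ with $S\le1$,

$$\mathcal R_{\rm pls}\le C_\sigma\sqrt{\mathcal R_{\rm ridge}}.$$

(b) Let $\sigma=1$, and let $1/\tau$ be a sufficiently large integer. For all sufficiently large $T$, there is a one-factor model in which

$$\mathcal R_{\rm pls}\ge c\tau\quad\text{and}\quad\mathcal R_{\rm ridge}\le C\tau^2,$$

and another in which

$$\mathcal R_{\rm pls}\le C\tau^2\quad\text{and}\quad\mathcal R_{\rm ridge}\ge c\tau .$$

Here $c$ and $C$ are absolute constants.

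**Remark 6.1:** The first model in part (b) shows that the exponent in part (a) is sharp. It has low predictability and $N\approx T/\tau$. One PLS component roughly doubles the true coefficient, while two or more nearly interpolate the sample. Its envelope has dimension one, so knowing the envelope dimension does not prevent the loss. The second model has $R^2=1/2$ and $N\approx T$, and there the ranking is reversed.

# 7 Conclusion

For Gaussian data with bounded dependence, condition (2) is exactly what PLS needs in order to forecast consistently at all noise levels. PCR and ridge regression need exactly the same condition. To be consistent at all noise levels beyond it, an estimator must give up rotation equivariance, as thresholding does, or give up shrinkage. Supervision does affect rates, in either direction, and for independent observations its worst-case cost relative to ridge regression is a square root. We have not characterized consistency at a single noise level when $0<U\le\sigma^2$, and we have not treated non-Gaussian data.

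# Appendix: Proofs

By equivariance, we may take $\Sigma$ to be diagonal. For an estimator $w$, write $\hat b=\Sigma^{1/2}w$, so that $R(w)=|\hat b-b|^2$. Given $j$, subscripts $H$ and $L$ denote the first $j$ coordinates and the remaining ones. Let $Z=X\Sigma^{-1/2}$, $\tilde y=y/\sqrt T$, and $\tilde e=e/\sqrt T$, and put

$$Q=\frac{Z_H}{\sqrt T},\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_j),\qquad K_L=\frac{X_LX_L'}T,\qquad\nu=\frac1T\sum_{i>j}\lambda_i .$$

Then $K=XX'/T=Q\Lambda Q'+K_L$.

## A.1 Two preliminary lemmas

Part (a) of the first lemma is due to de Jong (1995) and Goutis (1996). Part (c) uses the orthogonality argument of Nemirovskii (1986) and the interpolation of Hucker and Reiß (2024). An extrapolation step then returns to an integer number of components.

**Lemma A-1:** The following statements hold for any data.

(a) $|w_k|\le|A^+s|$.

(b) The residual $d=\tilde y-Xw_k/\sqrt T$ satisfies $d'\tilde y=|d|^2$ and $d'K(K+\omega)^{-1}\tilde y\ge0$ for every $\omega>0$.

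(c) For every $\mu>0$ there is a $k$ such that

$$\|w_k-w_\mu^{\rm r}\|_{A+\mu}^2\le C\Phi,\qquad\text{where }\Phi=\mu^2s'(A+\mu)^{-3}s$$

and $C$ is absolute. The same holds for PCR.

**Proof:** Assume $s\ne0$, since otherwise every claim is trivial. Let $\pi$ be the measure defined by $\int f\,d\pi=s'f(A)s$. It has $n\le T$ support points, all positive. For $k\le n$, write $w_k=g_k(A)s$ with $\deg g_k<k$, and put $r_k(x)=1-xg_k(x)$.

The normal equations say that $r_k$ is orthogonal under $\pi$ to all polynomials of degree below $k$. Thus $r_k$ is the $k$th orthogonal polynomial, normalized by $r_k(0)=1$. Its roots are positive and simple, and the roots of consecutive polynomials interlace. The roots of $r_n$ are the support points.

(a) Both $(g_k(x)-g_k(0))/x$ and $(1-r_k(x))/x$ have degree below $k$, and $g_k(0)\ge0$. Hence

$$w_k'(A^+s-w_k)=\int\frac{g_kr_k}x\,d\pi=g_k(0)\int\frac{r_k}x\,d\pi=g_k(0)\int\frac{r_k^2}x\,d\pi\ge0 .$$

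The Cauchy–Schwarz inequality gives the claim.

(b) The first claim is the orthogonality of least squares residuals and fitted values. For the second, the polynomial $(r_k(x)-r_k(-\omega))/(x+\omega)$ has degree below $k$, and $r_k(-\omega)\ge1$. Therefore

$$d'K(K+\omega)^{-1}\tilde y=\int\frac{r_k}{x+\omega}\,d\pi=\frac1{r_k(-\omega)}\int\frac{r_k^2}{x+\omega}\,d\pi\ge0 .$$

(c) Put $\phi(x)=\mu^2/(x+\mu)^3$, so that $\Phi=\int\phi\,d\pi$. If $w=A^+(I-r(A))s$ for a function $r$, then

$$\|w-w^{\rm r}_\mu\|_{A+\mu}^2=\int F\,d\pi,\qquad\text{where } F(x)=\frac{x+\mu}{x^2}\Big(r(x)-\frac\mu{x+\mu}\Big)^2 .$$

For PCR, take $r(x)=\mathbb I\{x\le\mu\}$, which gives $F\le4\phi$.

For PLS, first consider $r=(1-p)r_k+pr_{k+1}$, with $k<n$ and $0<p\le1$. By interlacing, $r$ alternates in sign at $0$, at the successive roots of $r_k$, and at $+\infty$. It therefore has $k+1$ positive roots. Let $\theta$ be the smallest, and let $\rho=-r'(0)$ be the sum of their reciprocals. Suppose that $1/\mu\le\rho\le3/\mu$, so that $\theta\ge\mu/3$.

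On $[0,\theta]$ we have $\max(0,1-\rho x)\le r(x)\le e^{-\rho x}\le\mu/(x+\mu)$. It follows that

$$0\le\frac\mu{x+\mu}-r(x)\le\frac{3x}\mu\wedge\frac\mu{x+\mu},$$

and hence $F\le144\phi$. On $(\theta,\infty)$ we have $x+\mu\le4x$, and hence $F\le8r^2/x+32\phi$.

It remains to integrate $r^2/x$ over $(\theta,\infty)$. The polynomial $q(x)=r(x)/(1-x/\theta)$ has degree $k$, and its leading coefficient has the same sign as that of $r_k$. Orthogonality gives $\int rq\,d\pi=(1-p)\int r_kq\,d\pi\ge0$. Since $0\le q\le1$ on $[0,\theta]$,

$$\int_{x>\theta}\frac{r^2}x\,d\pi\le\int_{x>\theta}\frac{r^2}{x-\theta}\,d\pi\le\frac1\theta\int_{x<\theta}rq\,d\pi\le\frac3\mu\int e^{-x/\mu}\,d\pi\le12\Phi .$$

Thus $\int F\,d\pi\le240\Phi$ whenever $\rho\in[1/\mu,3/\mu]$.

Now let $\rho_k=-r_k'(0)$, so that $\rho_0=0$. There are three cases.

- If some $\rho_k$ lies in $[1/\mu,3/\mu]$, the claim follows by taking $p=1$ above.
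- If $\rho_n<1/\mu$, every support point exceeds $\mu$. Since $r_n$ vanishes on the support, $F\le4\phi$ for $w_n$.
- Otherwise $\rho_k<1/\mu$ and $\rho_{k+1}>3/\mu$ for some $k$. Let $v_1$ and $v_2$ be the points of the segment from $w_k$ to $w_{k+1}$ with $\rho=1/\mu$ and $\rho=2/\mu$. Both satisfy the bound just proved. Since $\rho$ is affine along the segment, $w_k=v_1+(1-\mu\rho_k)(v_1-v_2)$. The triangle inequality completes the proof. ∎

**Lemma A-2:** Under Assumption 3-1(b), the following hold with $C$ depending only on $\bar C$.

(a) If $x>0$ and $j+x\le T$, then $\|Q'Q-I\|\le C\sqrt{(j+x)/T}$ with probability at least $1-2e^{-x}$.

(b) $\|K_L-EK_L\|\le C(\lambda_{j+1}+\sqrt{\nu\lambda_{j+1}})$ with probability at least $1-2e^{-T}$. Moreover $EK_L\preceq\bar C\nu I$, and under Assumption 3-1(c), $EK_L\succeq\nu I/\bar C$.

**Proof:** For $g\sim N(0,G)$, Lemma 1 of Laurent and Massart (2000) gives

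$$P\big(\big||g|^2-\operatorname{tr}G\big|>2\|G\|_F\sqrt x+2\|G\|x\big)\le2e^{-x}.$$

Note that $\|G\|_F^2\le\|G\|\operatorname{tr}G$. Let $v$ be a unit vector. For $g=Qv$ we have $\operatorname{tr}G=1$ and $\|G\|\le\bar C/T$. For $g=X_L'v/\sqrt T$ we have $\operatorname{tr}G\le\bar C\nu$ and $\|G\|\le\bar C\lambda_{j+1}/T$, and Assumption 3-1(c) gives $\operatorname{tr}G\ge\nu/\bar C$.

Take union bounds over $1/4$-nets of the unit spheres, of sizes at most $9^j$ and $9^T$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. ∎

## A.2 Proof of Theorem 2

Fix $\mu$ and a small constant $c_1$ depending on $\bar C$. If $D(\mu)>c_1$, the first inequality holds because the risks are at most one. If $\mu\ge\lambda_1$, it holds because the risks are at most $S=B(\mu)$. We may therefore assume $1/(2T)\le D(\mu)\le c_1$.

Let $j$ be the number of eigenvalues above $\mu$. Then $j\le2c_1T$ and $\nu\le2c_1\mu$. By Lemma A-2, outside an event of probability at most $4e^{-cT}\le CD(\mu)$, we have $Q'Q\succeq I/2$ and $\|K_L\|\le C\mu$. On the good event, every $v$ satisfies

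$$\|v\|_\Sigma\le\sqrt{2/T}\,|X_Hv_H|+\sqrt\mu\,|v|\le\sqrt2\,\|v\|_A+C\sqrt\mu\,|v| .$$

Consequently,

$$\Sigma+\mu\preceq C(A+\mu).\tag{4}$$

Pad $\beta_H$ and $\beta_L$ with zeros. Write $s=A\beta_H+\zeta$, where $\zeta=A\beta_L+\sigma X'e/T$. Then $w^{\rm r}_\mu-\beta_H=(A+\mu)^{-1}(\zeta-\mu\beta_H)$. Both $\|w_\mu^{\rm r}-\beta_H\|^2_{A+\mu}$ and $\Phi$ are at most

$$2\mu^2\beta_H'(A+\mu)^{-1}\beta_H+2\zeta'(A+\mu)^{-1}\zeta .$$

Let $w$ be $w_\mu^{\rm r}$ or either estimator supplied by Lemma A-1(c). Using (4) and its inverse form, we obtain on the good event

$$R(w)\le C\Big\{|b_L|^2+\mu^2\sum_{i\le j}\frac{b_i^2}{\lambda_i^2}+\beta_L'A\beta_L+\sigma^2\sum_i\frac{\lambda_i}{\lambda_i+\mu}\Big(\frac{(Z'e)_i}T\Big)^2\Big\}.$$

The first two terms sum to $B(\mu)$, and the third has mean $|b_L|^2$. Each $(Z'e)_i$ has mean zero. By the Gaussian fourth-moment formula, its variance is at most $2\bar C^2T$. Taking expectations proves the first inequality.

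For the second, we show that

$$\mathcal C_T\le\inf_\mu\{B(\mu)+D(\mu)\}\le2\sqrt{\mathcal C_T}.\tag{5}$$

The left inequality follows by splitting the sum defining $\mathcal C_T$ at $\lambda_i=\mu$. For the right one, note that $D(\mu)$ decreases and $\mu D(\mu)$ increases. Hence $D(\lambda_i)\ge D(\mu)(1\wedge\mu/\lambda_i)$, which gives $B(\mu)\le\mathcal C_T/D(\mu)$ whenever $D(\mu)\le1$. If $0<\sqrt{\mathcal C_T}<N/T$, choose $\mu$ with $D(\mu)=\sqrt{\mathcal C_T}$. If $\sqrt{\mathcal C_T}\ge N/T$, let $\mu\downarrow0$. If $\mathcal C_T=0$, let $\mu\to\infty$. ∎

## A.3 Proofs of Theorems 3 and 1

The next lemma uses only the first property in (3). Deriving lower bounds from rotation invariance is a familiar device; see, for example, Ng (2004).

**Lemma A-3:** Suppose that Assumption 3-1 holds and that a shrinkage family is consistent at $\sigma$. Then, for each fixed integer $M\ge1$,

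$$\sum_{i:\ \lambda_i\le M\lambda_{\lceil T/M\rceil}}b_i^2\to0 .$$

**Proof:** Put $j=\lceil T/M\rceil$. Suppose that the sum is at least $2\eta^2>0$ along a subsequence, so that in particular $j\le N$.

Take two disjoint subsets of $\{1,\dots,j\}$ of size $p=\lfloor j/2\rfloor$. One of them, say $J$, carries at most half of the sum. Let $f$ be the restriction of $b$ to $\{i\notin J:\lambda_i\le M\lambda_j\}$, normalized to unit length. Then $f'b\ge\eta$.

For $v$ supported on $J$, define

$$F_v=\Sigma^{-1}v\,(\Sigma f)'-fv',\qquad O_v=\Sigma^{1/2}\exp(F_v)\Sigma^{-1/2},\qquad b^v=\exp(-F_v')b .$$

The matrix $\Sigma^{1/2}F_v\Sigma^{-1/2}$ is skew-symmetric, so $O_v$ is orthogonal. Also $\|F_v\|_F\le(M+1)|v|$. Restrict $v$ to a ball of small radius $\delta$, which will depend only on $M$, $\eta$, $\sigma$, and $\bar C$. Let $P_v$ be the law of the rotated sample $(XO_v',y)$.

*Separation.* The coordinates of $-F_v'b$ in $J$ equal $(f'b)v$. Bounding the higher terms of the exponential series gives, for small $\delta$,

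$$|b^v-b^{\bar v}|\ge\big\{\eta-(M+1)(e^{(M+1)\delta}-1)\big\}|v-\bar v|\ge\tfrac12\eta\,|v-\bar v| .$$

By a volume argument, the ball contains $2^p$ points at mutual distances at least $\delta/2$. Their images $b^v$ are separated by at least $\eta\delta/4$.

*Divergence.* Transform each observation $(x,y)$ into $(\Sigma^{-1/2}x,(y-x'\beta)/\sigma)$. Under $P_0$ the result is $(Z_t,e_{t+h})$. Under $P_v$ it is

$$\big(\exp(F_v)Z_t,\ e_{t+h}+b'(I-\exp(F_v))Z_t/\sigma\big).$$

This equals $I+G$ applied to $(Z_t,e_{t+h})$, where $\|G\|_F\le2(1+1/\sigma)(M+1)\delta$. Put $\tilde G=\Omega^{-1/2}(I_T\otimes G)\Omega^{1/2}$. Then $\|\tilde G\|_F^2\le\bar C^2T\|G\|_F^2$, and $\|\tilde G\|\le1/2$ for small $\delta$. Hence

$$\mathrm{KL}(P_v\|P_0)=\tfrac12\|\tilde G\|_F^2+\operatorname{tr}\tilde G-\ln\det(I+\tilde G)\le2\|\tilde G\|_F^2\le CT\delta^2 .$$

*Decoding.* By (3), rotating the sample changes each $\hat b$ into $\Sigma^{1/2}O_vw=\exp(-F_v')\hat b$. This is within $2|\hat b-b|$ of $b^v$. Round each member of the family to the nearest of the $2^p$ images. By consistency, the resulting list of at most $n_T$ points contains $b^v$ with $P_v$-probability tending to one, uniformly in $v$.

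Fano's inequality for lists bounds the average of these probabilities by

$$\frac{\max_v\mathrm{KL}(P_v\|P_0)+\ln2}{p\ln2-\ln n_T}.$$

This is below $1/2$ for small $\delta$ and large $T$, which is a contradiction. ∎

**Lemma A-4:** Under the conditions of Lemma A-3, suppose that $U_T(\varepsilon)\to u>0$ along a subsequence. Along that subsequence there are integers $j=o(T)$ such that $|b_L|\to0$ and $\lambda_{j+1}/\nu\to0$. Moreover, for large $T$, $D(\lambda_i)\ge\varepsilon$ implies $\lambda_i\le2\nu/\varepsilon$.

**Proof:** By a diagonal argument, Lemma A-3 holds for some $M=M_T\to\infty$. Take $j=\lceil T/M_T\rceil$. Since $U_T(\varepsilon)>0$ forces $N\ge\varepsilon T$, we have $j<N$ eventually. The sum in Lemma A-3 includes all $i>j$, so $|b_L|\to0$.

The bound $D(\mu)\le j/T+\nu/\mu$ gives the last claim. Since $u>0$, for large $T$ some index with $D(\lambda_i)\ge\varepsilon$ has $\lambda_i>M_T\lambda_j$. Thus $M_T\lambda_j<2\nu/\varepsilon$, and $\lambda_{j+1}/\nu\to0$. ∎

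**Proof of Theorem 3:** Pass to a subsequence along which $U_T(\varepsilon)$ converges to its limit superior $u$, and suppose that $u>0$. Choose $j$ by Lemma A-4. By Lemma A-2, $Q'Q=I+o_p(1)$, and $K_L\succeq\nu I/(2\bar C)$ w.p.a.1.

Let $w$ be the best member of the family. Let $g$ be the restriction of $\hat b_H$ to the indices with $D(\lambda_i)\ge\varepsilon$. Then $|g|^2\to u$ in probability. Put $p=\varepsilon/(16\bar C)$ and

$$\xi=\tilde y-Q(\hat b_H-pg)=\sigma\tilde e+pQg+o_p(1).$$

Define $v$ by $v_H=\Lambda^{-1/2}(\hat b_H-pg)$ and $v_L=X_L'K_L^{-1}\xi/\sqrt T$. Then $Xv=y$, so $|A^+s|\le|v|$. By (3),

$$|w_H|^2\le|v|^2=|w_H|^2-(2p-p^2)\,g'\Lambda^{-1}g+\xi'K_L^{-1}\xi .$$

Lemma A-4 gives $g'\Lambda^{-1}g\ge\varepsilon|g|^2/(2\nu)$. Also $|\tilde e|^2\le\bar C+o_p(1)$. It follows that

$$p\,\varepsilon u\le4\bar C|\xi|^2+o_p(1)\le8\bar C(\bar C\sigma^2+p^2u)+o_p(1).$$

Since $8\bar Cp^2=p\varepsilon/2$, we conclude that $u\le256\bar C^3\sigma^2/\varepsilon^2$. ∎

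**Proof of Theorem 1:** By Theorem 2, (iv) implies (i), (ii), and (iii). If any of these three holds, apply Theorem 3 at each $\sigma$. The quantity $U_T(\varepsilon)$ does not depend on $\sigma$, so letting $\sigma\downarrow0$ gives $U=0$. This is (iv).

Under (iv), inequality (5) provides $\mu=\mu_T$ with $B(\mu)+D(\mu)\to0$. Let $j$ count the eigenvalues above $\mu$. The three quantities in (2) are at most $2D(\mu)$, $B(\mu)$, and $2D(\mu)$, so (v) holds. Conversely, $\mathcal C_T$ is at most the sum of those three quantities, so (v) implies (iv). ∎

## A.4 Ridge regression and one-factor models

Assumption 3-2 is in force in this subsection and the next, except in the proof of Corollary 1(a). Define

$$V(\mu)=\frac1T\sum_i\Big(1\wedge\frac{\lambda_i^2}{\mu^2}\Big).$$

Given $\alpha\ge0$ and $j$, put $m=\alpha+\nu$. Call $j$ *admissible* if $j\le T/16$, $m>0$, and $m\ge M_0\lambda_{j+1}$. Here $M_0\ge8$ is an absolute constant, chosen so that for admissible $j$ the event in Lemma A-2(b) implies

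$$\tfrac34mI\preceq K_L+\alpha\preceq\tfrac54mI.\tag{6}$$

The next lemma adapts arguments of Bartlett, Long, Lugosi, and Tsigler (2020) and Tsigler and Bartlett (2023). We prove the form that we need.

**Lemma A-5:** (a) If $j$ is admissible, there is an event $\mathcal E$ of probability at least $1-Ce^{-cT}$ such that

$$E[R(w^{\rm r}_\alpha)\mathbb I_{\mathcal E}]\le C\Big\{|b_L|^2+m^2\sum_{i\le j}\frac{b_i^2}{\lambda_i^2}+\frac{\sigma^2j}T+\frac{\sigma^2}{Tm^2}\sum_{i>j}\lambda_i^2\Big\}.$$

(b) For $T\ge T_0$, we have $\mathcal R_{\rm ridge}\ge c_\sigma\big(1\wedge\inf\{B(\mu)+V(\mu):D(\mu)\le2\}\big)$.

**Proof:** (a) Let $\mathcal E$ be the event that (6) holds and the singular values of $Q$ lie in $[1/2,3/2]$. Its probability bound follows from Lemma A-2(b) and the standard bounds for singular values of a Gaussian matrix.

Put $G=K_L+\alpha$, $a=(K+\alpha)^{-1}\tilde y$, and $\xi=\tilde y-Qb_H=\sigma\tilde e+Z_Lb_L/\sqrt T$. Then $\hat b_H=\Lambda Q'a$ and $Ga=\xi-Q(\hat b_H-b_H)$. Hence

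$$(\Lambda^{-1}+Q'G^{-1}Q)(\hat b_H-b_H)=Q'G^{-1}\xi-\Lambda^{-1}b_H .$$

On $\mathcal E$, the matrix on the left is at least $I/(5m)$. Since $Q$ is independent of $(G,\xi)$,

$$E[|\hat b_H-b_H|^2\mathbb I_{\mathcal E}]\le Cm^2|\Lambda^{-1}b_H|^2+C(\sigma^2+|b_L|^2)j/T .$$

Next, $\hat b_L=\Psi\{\xi-Q(\hat b_H-b_H)\}$, where $\Psi=\Sigma_LZ_L'G^{-1}/\sqrt T$. On $\mathcal E$ we have $\|\Psi\|^2\le\lambda_{j+1}\|K_L\|\|G^{-1}\|^2\le C$. Also

$$E[|\Psi\tilde e|^2\mathbb I_{\mathcal E}]=\frac1TE[\|\Psi\|_F^2\mathbb I_{\mathcal E}]\le\frac C{Tm^2}\sum_{i>j}\lambda_i^2 .$$

Combining these bounds proves (a).

(b) Fix $\alpha>0$. Choose an admissible $j$ if there is one, and otherwise take $j=\lfloor T/16\rfloor$. Put $\mu=m+\lambda_{j+1}$, so that $D(\mu)\le j/T+\nu/\mu\le2$.

Let $z_i$ be the $i$th column of $Z/\sqrt T$, and define

$$G_i=K+\alpha-\lambda_iz_iz_i',\qquad q_i=z_i'G_i^{-1}z_i,\qquad p_i=\frac{\lambda_iq_i}{1+\lambda_iq_i}.$$

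The Sherman–Morrison formula gives

$$\hat b_i-b_i=-(1-p_i)b_i+\chi_i,\qquad\text{where }\chi_i=\frac{\lambda_iz_i'G_i^{-1}(\tilde y-b_iz_i)}{1+\lambda_iq_i}.$$

Given $X$, the variable $\chi_i$ is normal. By the Cauchy–Schwarz inequality, its variance is at least $\sigma^2p_i^2/(T|z_i|^2)$.

Let $\Pi_i$ be the projection orthogonal to the vectors $z_l$ with $l\le j$ and $l\ne i$. Let $\mathcal E_i$ be the intersection of the event in Lemma A-2(b) with $\{|z_i|^2\le2,\ |\Pi_iz_i|^2\ge1/2\}$. It has probability at least $1/2$ for $T\ge T_0$.

On $\mathcal E_i$, the quadratic form of $G_i$ is at most $C\mu$ on unit vectors in the range of $\Pi_i$. Since $q_i=\sup_v\{2v'z_i-v'G_iv\}$, we obtain $q_i\ge c/\mu$ and $p_i\ge c(1\wedge\lambda_i/\mu)$. If $j$ is admissible, (6) also gives $G_i\succeq mI/2$. In that case $q_i\le C/\mu$ and $1-p_i\ge c(1\wedge\mu/\lambda_i)$.

With probability at least $1/4$, $\mathcal E_i$ holds and $\chi_i^2\ge\sigma^2p_i^2/(8T)$. Replacing $z_i$ by $-z_i$, with $e$ and the other columns fixed, preserves this event and reverses the sign of $\chi_i$. With probability at least $1/8$, therefore, $\mathcal E_i$ holds and

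$$(\hat b_i-b_i)^2\ge(1-p_i)^2b_i^2+\sigma^2p_i^2/(8T).$$

A nonnegative weighted sum of indicators, each of probability at least $1/8$, is at least $1/16$ of the total weight with probability at least $1/16$. For admissible $j$, it follows that $E[R\wedge1]\ge c_\sigma(1\wedge\{B(\mu)+V(\mu)\})$.

If no $j$ is admissible, the same argument gives $E[R\wedge1]\ge c_\sigma(1\wedge V(\mu))$. In that case $\mu\le(M_0+1)\lambda_{j+1}$ and $j+1\ge T/16$, so $V(\mu)\ge c$. ∎

The one-factor models in Theorems 4 and 5 have $\Sigma=\operatorname{diag}(1,\ell,\dots,\ell)$ and $b=(\sqrt S,0,\dots,0)'$. We take $j=1$, so that $\nu=(N-1)\ell/T$. After rotation and rescaling, these are models with equal loadings and isotropic idiosyncratic errors.

**Lemma A-6:** In such a model, fix $S$, $\sigma$, and $\nu$, and let $\ell\to\ell_0<1$. Then $R(w_1)$ converges in probability to

$$(\gamma-1)^2S+\gamma^2\ell_0\nu(S+\sigma^2),\qquad\text{where }\gamma=\frac{S+\nu(S+\sigma^2)}{S+2\nu S+\nu(\nu+\ell_0)(S+\sigma^2)} .$$

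**Proof:** We have $w_1=\hat\gamma s$, where $\hat\gamma=\tilde y'K\tilde y/|K\tilde y|^2$ and $K=z_1z_1'+K_L$. Thus

$$R(w_1)=(\hat\gamma z_1'\tilde y-\sqrt S)^2+\hat\gamma^2\ell\,\tilde y'K_L\tilde y .$$

The Wishart matrix $K_L$ is rotation invariant, is independent of $(z_1,\tilde y)$, and has norm $O_p(1)$. Its normalized traces satisfy $\operatorname{tr}K_L/T\to\nu$ and $\operatorname{tr}K_L^2/T\to\nu(\nu+\ell_0)$ in probability. Hence, in probability,

$$z_1'\tilde y\to\sqrt S,\qquad z_1'K_L\tilde y\to\nu\sqrt S,$$

$$\tilde y'K_L\tilde y\to\nu(S+\sigma^2),\qquad|K_L\tilde y|^2\to\nu(\nu+\ell_0)(S+\sigma^2).$$

Substitution gives the result. ∎

## A.5 Proofs of Theorem 4, Corollary 1, and Theorem 5

**Proof of Theorem 4:** (a) Fix $\varepsilon$, and take a subsequence along which $U_T(\varepsilon)\to u>0$. It suffices to show that $u\le\sigma^2$. Choose $j$ by Lemma A-4. PLS forecasts are unchanged when $X$ is multiplied by a scalar, so we may assume $\nu=1$. Then

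$$Q'Q=I+o_p(1),\qquad K_L=I+o_p(1),\qquad|Q'\tilde e|=o_p(1),\qquad|\tilde e|=1+o_p(1).$$

Write the best PLS estimator as $X'a/\sqrt T$, and let $d=\tilde y-Ka$ be its residual. Since $|Ka|\le|\tilde y|$, we have $|a|=O_p(1)$. Also $Q'a=\Lambda^{-1}\hat b_H$. Consistency gives $\tilde y=Q\hat b_H+\sigma\tilde e+o_p(1)$, while $Ka=Q\hat b_H+a+o_p(1)$. Therefore

$$d=\sigma\tilde e-a+o_p(1),\qquad Q'd=-\Lambda^{-1}\hat b_H+o_p(1).$$

By the first claim in Lemma A-1(b),

$$(d'\tilde e)^2\le d'\tilde y+o_p(1)=-\hat b_H'\Lambda^{-1}\hat b_H+\sigma d'\tilde e+o_p(1).$$

It follows that $d'\tilde e\le\sigma+o_p(1)$.

Fix $\omega>0$, and put $\omega_1=1+\omega$. In spectral norm, $(K+\omega)^{-1}=(Q\Lambda Q'+\omega_1)^{-1}+o_p(1)$. Uniformly in $\Lambda$,

$$(Q\Lambda Q'+\omega_1)^{-1}Q=Q(Q'Q)^{-1}\{\Lambda+\omega_1(Q'Q)^{-1}\}^{-1}=Q(\Lambda+\omega_1)^{-1}+o_p(1).$$

Since $\tilde e$ is asymptotically orthogonal to the range of $Q$,

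$$K(K+\omega)^{-1}\tilde y=Q(\Lambda+1)(\Lambda+\omega_1)^{-1}\hat b_H+\sigma\tilde e/\omega_1+o_p(1).$$

The second claim in Lemma A-1(b) now yields

$$\sum_{i\le j}\frac{\hat b_i^2(\lambda_i+1)}{\lambda_i(\lambda_i+\omega_1)}\le\frac{\sigma\,d'\tilde e}{\omega_1}+o_p(1)\le\frac{\sigma^2}{\omega_1}+o_p(1).$$

Keep only the indices with $D(\lambda_i)\ge\varepsilon$, for which $\lambda_i\le2/\varepsilon$. We obtain $u\le\sigma^2(2/\varepsilon+\omega_1)/\omega_1$. Letting $\omega\to\infty$ proves (a).

(b) In Lemma A-6, take $S=u$, $\nu=(\sigma^2-u)/(\sigma^2+u)$, $N-1=T^2$, and $\ell=\nu/T$. The numerator and denominator of $\gamma$ both equal $\sigma^2$, and $\ell_0=0$. Thus $R(w_1)\to0$ in probability. Since $D(1)\to\nu>0$, we have $U=u$.

(c) Sufficiency follows from Theorem 2. For necessity, take any $\mu$ with $D(\mu)\le2$, and put

$$\psi=B(\mu)+V(\mu),\qquad x=\frac1{T\mu}\sum_{\lambda_i\le\mu}\lambda_i\le2D(\mu)\le4 .$$

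For every $M\ge1$,

$$B(M\mu)+D(M\mu)\le M^2\psi+\psi+x/M.\tag{7}$$

If ridge regression is consistent, Lemma A-5(b) allows us to choose $\mu$ with $\psi\to0$. Taking $M=\psi^{-1/3}$ in (7) and using (5) gives $\mathcal C_T\to0$. ∎

**Proof of Corollary 1:** Let $P$ project on the eigenvectors of $\Sigma$ with eigenvalues at most $\lambda/2$. The Davis–Kahan inequality gives $|P\beta|\le2\|\Sigma_u\||\beta|/\lambda$, and $S\le1$ gives $|\beta|^2\le1/\lambda$. The signal on these eigenvectors is therefore $O(\lambda^{-2})$.

Since $\|\Sigma\|=O(\lambda)$, each remaining eigenvalue has crowding between two constant multiples of $\operatorname{tr}\Sigma/(T\lambda)$. Thus $U=0$ if this ratio tends to zero, and $U\ge\liminf S$ otherwise. Apply Theorem 1 and Theorem 4(a). ∎

**Proof of Theorem 5:** (a) Take $\mu$, $\psi$, and $x$ as in (7). By Lemma A-5(b), it suffices to prove $\mathcal R_{\rm pls}\le C_\sigma\sqrt\psi$. We may assume that $\psi$ is below a small absolute constant.

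If $x\le\psi^{1/4}$, take $M=\psi^{-1/4}$ in (7) and apply Theorem 2.

If $x>\psi^{1/4}$, we use the last PLS estimator, which is $w_0^{\rm r}$. Let $j$ count the eigenvalues above $\mu_0=x\mu/(4M_0)$, and note that $\mu_0\le\mu$. From the definition of $V$,

$$\frac jT\le\frac{16M_0^2\psi}{x^2}\le16M_0^2\sqrt\psi,\qquad\frac1T\sum_{\mu_0<\lambda_i\le\mu}\lambda_i\le\frac{\mu^2\psi}{\mu_0}\le4M_0\sqrt\psi\,x\mu .$$

For small $\psi$, it follows that $x\mu/2\le\nu\le x\mu$ and that $j$ is admissible for $\alpha=0$.

Now apply Lemma A-5(a). For $i\le j$ we have $\nu/\lambda_i\le4M_0(1\wedge\mu/\lambda_i)$, so the first two terms are at most $CB(\mu)$. The last two are at most $C\sigma^2\psi/x^2\le C\sigma^2\sqrt\psi$. Outside $\mathcal E$ we use $w_0=0$, which contributes at most $CSe^{-cT}$. This is at most $C\psi$, because $\psi\ge S\wedge(1/T)$.

(b) For the first model, take $S=\tau$, $\ell=\tau^2$, and $N-1=T/\tau$, so that $\nu=\tau$. Lemma A-5(a), with $j=1$ and $\alpha=\sqrt\tau$, gives $\mathcal R_{\rm ridge}\le C\tau^2$ for large $T$.

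For PLS, $R(w_0)=\tau$. Lemma A-6 gives $\gamma=2+O(\tau)$, so $R(w_1)\ge\tau/2$ w.p.a.1.

It remains to treat all $k\ge2$ at once. The extreme eigenvalues of $K_L$ converge to $\nu(1\pm\sqrt\tau)^2$. By interlacing, all eigenvalues of $K$ except the largest are within $3\nu\sqrt\tau$ of $\nu$ w.p.a.1. PLS minimizes $|r(K)\tilde y|$ over polynomials of degree at most $k$ with $r(0)=1$. The choice $r(x)=(1-x/\|K\|)(1-x/\nu)$ shows that the PLS residual satisfies $|d|\le3\sqrt\tau\,|\tilde y|$.

Write $w_k=X'a/\sqrt T$, and let $\Pi$ be the projection orthogonal to $z_1$. Then $\Pi K_La=\Pi(\tilde y-d)$, and $|\Pi\tilde y|\to1$ in probability. For small $\tau$ we therefore have, w.p.a.1 and simultaneously for all $k\ge2$, both $|K_La|\ge1/2$ and

$$R(w_k)\ge\ell\,a'K_La\ge\ell\,\frac{|K_La|^2}{\|K_L\|}\ge\frac\ell{8\nu}=\frac\tau8 .$$

Hence $\mathcal R_{\rm pls}\ge c\tau$.

For the second model, take $S=1$, $\ell=\tau$, and $N-1=T$, so that $\nu=\tau$. Lemma A-6 gives $\gamma=1+O(\tau^2)$ and a limiting loss of order $\tau^2$. Since $\min_kR(w_k)\le1$, we obtain $\mathcal R_{\rm pls}\le C\tau^2$ for large $T$. Finally, for every $\mu$,

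$$B(\mu)+V(\mu)\ge(1\wedge\mu^2)+(1\wedge\tau^2/\mu^2)\ge\tau .$$

Lemma A-5(b) gives $\mathcal R_{\rm ridge}\ge c\tau$. ∎
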